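# Sharp Monotonicity Bounds for Perturbed Gradients of Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a $C^2$ convex function on an open convex set $D\subseteq\mathbb R^n$, $n\ge2$, and let $A$ be a linear operator. Pintea and Trif gave conditions, including a small uniform bound on the Hessians of $f$, under which $\nabla f+A$ is $\eta$-monotone for some $\eta\in(-1,0)$ without being Minty-Browder monotone. We replace their estimate by one which uses the extreme eigenvalues of the Hessians and allows them to be unbounded. It is best possible for every $A$ and all spectral data which do not already force monotonicity. In terms of the three numbers in the Pintea-Trif estimate, we find the optimal constant and the exact range of Hessian bounds, which is at least four times as long as theirs. In the plane, the best constant of an h-monotone operator $\nabla f+A$ is the infimum of the best constants of its differentials; this fails in dimension three. We also determine when all perturbed gradients with a given Hessian bound are injective.

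*Keywords:* Minty-Browder monotone operator, $\eta$-monotone operator, h-monotone operator, global injectivity

*Mathematics Subject Classification:* 47H05, 26B25, 15A18, 47A12

## 1. Introduction

For nonzero vectors $v,u\in\mathbb R^n$ write $\cos(v,u):=\langle v,u\rangle/(\|v\|\,\|u\|)$. The *monotonicity index* of an operator $T:D\to\mathbb R^n$, where $D\subseteq\mathbb R^n$, is

$$i_T:=\inf\{\cos(Tx-Ty,\,x-y)\mid x,y\in D,\ Tx\neq Ty\},$$

with $i_T:=1$ for constant $T$. The operator is *Minty-Browder monotone* if $i_T\ge0$, and *$\eta$-monotone*, where $-1<\eta<1$, if $i_T\ge\eta$. It is *h-monotone* if none of the above cosines equals $-1$. Equivalently, $T+tI$ is injective for every $t>0$.

These last two notions are studied by Kassay and Pintea [5] and by Marian, Peter and Pintea [8, 9]. Pintea and Trif [10] produced operators with $-1<i_T<0$ in higher dimensions by adding a linear operator $A$ to the gradient of a convex function $f$. Their main theorem is recalled below as Theorem 1.2.

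The same index occurs elsewhere. For linear operators it is Gustafson's cosine [4], and $\arccos i_T$ is the incremental singular angle of [2]. Kovalev and Onninen [7] studied maps whose differentials have index bounded away from $-1$. They showed by a holomorphic example that a negative bound need not pass from the differentials to the map [7, Remark 15].

The scaled relative graphs of Ryu, Hannah and Yin [12] give a general tool for estimating sums of operators. They describe the difference quotients of $\nabla f$ by a disc when the Hessians are bounded, and our lower bounds for that case could also be derived from this description. For the classes in [12] with no upper Hessian bound the disc becomes a half-plane, which yields no estimate of $i_{\nabla f+A}$ strictly between $-1$ and $0$.

Our aim is to give the Pintea-Trif theorem its sharp form, without assuming bounded Hessians. We also study the index of an individual perturbed gradient, and compute it exactly in the plane when the operator is h-monotone.

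### 1.1. Background and notation

Throughout, $n\ge2$, the set $D\subseteq\mathbb R^n$ is nonempty, open and convex, $f:D\to\mathbb R$ is a $C^2$ convex function, $A:\mathbb R^n\to\mathbb R^n$ is linear, and $T:=\nabla f+A$.

As in [10], $\lambda_A$ and $\mu_A$ are the least and greatest eigenvalues of $(A+A^*)/2$, and $b_A:=\min_{u\in S^{n-1}}\|Au\|$. We also put $K_A:=(A-A^*)/2$ and

$$p(u):=\langle Au,u\rangle,\qquad q(u):=\|Au-p(u)u\|\qquad(u\in S^{n-1}).$$

Let $m_f(x)\le M_f(x)$ be the extreme eigenvalues of the Hessian operator $h_f(x)$. Define

$$c_f:=\inf_{x\in D}m_f(x),\qquad \sigma_f(k):=\sup_{x\in D}\big(M_f(x)-k^2m_f(x)\big)\quad(k\ge0).$$

Then $\sigma_f:=\sigma_f(0)=\sup_x\|h_f(x)\|$ is the quantity used in [10]. We have $\sigma_f(k)\le\sigma_f$, and $\sigma_f(k)$ can be finite when $\sigma_f=\infty$. The special case $\sigma_f(k)\le0$, a bound on the eigenvalue ratio, is familiar from the theory of quasiconformal gradients [6].

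For distinct $x,y\in D$, with $u:=(x-y)/\|x-y\|$ and $x_\tau:=y+\tau(x-y)$, we have

$$\frac{Tx-Ty}{\|x-y\|}=\int_0^1\big(h_f(x_\tau)+A\big)u\,d\tau. \tag{1}$$

The *pointwise index* of $T$ is $j_T:=\inf_{x\in D}i_{h_f(x)+A}$. Letting $x\to y$ along a line in (1) shows that

$$i_T\le j_T. \tag{2}$$

The next elementary fact is the matrix form of the disc description in [12].

**Lemma 1.1.** *Let $S$ be symmetric with extreme eigenvalues $m\le M$, and let $u,z\in S^{n-1}$. Then $\|Su-\frac{M+m}2u\|\le\frac{M-m}2$, and there is $O\in SO(n)$ such that*

$$OSO^*u=\tfrac{M+m}2\,u+\tfrac{M-m}2\,z.$$

*Proof.* The inequality follows from the spectral theorem. Since $u+z\perp u-z$, there are orthonormal vectors $e,e'$ with $u+z\in\mathbb Re$ and $u-z\in\mathbb Re'$. Choose $O\in SO(n)$ sending orthonormal eigenvectors for $M$ and $m$ to $\pm e$ and $e'$. Then $OSO^*u=M(u+z)/2+m(u-z)/2$. $\square$

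The result to be improved is the following.

**Theorem 1.2** ([10, Theorem 1.7]). *If*

$$\sigma_f<b_A+\lambda_A\qquad\text{and}\qquad\inf_{x\in D}\|h_f(x)\|<-\mu_A, \tag{3}$$

*then $-1<\lambda_A/(b_A-\sigma_f)\le i_T<0$.*

### 1.2. Contents of the paper

By (1), monotonicity can fail only along directions in the set

$$U:=\{u\in S^{n-1}\mid c_f+p(u)<0\}.$$

This set is nonempty exactly when $c_f+\lambda_A<0$. Call $k>1$ *admissible* for $u\in U$ if

$$\sigma_f(k)\le(k^2-1)\,p(u)+2k\,q(u). \tag{4}$$

Let $k(u)$ be the supremum of the admissible numbers, or $1$ if there are none. It is finite: at a point $x$ with $m_f(x)+p(u)<0$, the inequality

$$M_f(x)+p(u)\le k^2\big(m_f(x)+p(u)\big)+2kq(u)$$

fails for large $k$. Finally, put

$$k_{f,A}:=\inf_{u\in U}k(u),\qquad \eta(k):=-\frac{2k}{1+k^2},$$

with $k_{f,A}:=\infty$ if $U=\emptyset$. The function $\eta$ increases from $\eta(1)=-1$ to $\eta(\infty):=0$.

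**Theorem 1.3.** *For all $D$, $f$ and $A$ as above,*

$$i_T\ge\eta(k_{f,A}). \tag{5}$$

*The operator $T$ fails to be Minty-Browder monotone if and only if $\ell:=\inf_{x\in D}\lambda_{h_f(x)+A}<0$, and then*

$$i_T\le\frac{\ell}{\sqrt{\ell^2+\|K_A\|^2}}<0. \tag{6}$$

*In particular, $-1<i_T<0$ whenever $k_{f,A}>1$ and $\ell<0$.*

Neither the condition $k_{f,A}>1$ nor the constant in (5) can be improved, for any $A$. This remains so even if all eigenvalues of all Hessians are known up to an arbitrarily small error.

**Theorem 1.4.** *Assume $c_f+\lambda_A<0$, and let $\eta_0>\eta(k_{f,A})$.*

1. *There is a convex quadratic function $g$ on $D$ with $c_g\ge c_f$ and $\sigma_g(k)\le\sigma_f(k)$ for all $k\ge0$, such that $i_{\nabla g+A}<\eta_0$.*
2. *For every $\varepsilon>0$ there are an open convex set $D'$ and a $C^2$ convex function $g$ on $D'$ such that $i_{\nabla g+A}<\eta_0$ and each Hessian of $g$ is within $\varepsilon$ of an orthogonal conjugate of a Hessian of $f$.*

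**Example 1.5.** Let $f(x)=\|x\|^\alpha$ on $\mathbb R^n$, where $\alpha>2$, and let $i_A<0$. Then

$$i_T=i_A\ \text{ if }\ i_A\ge-\frac{2\sqrt{\alpha-1}}{\alpha},\qquad i_T=-1\ \text{ otherwise.}$$

Indeed, $M_f=(\alpha-1)m_f$ and $c_f=0$. Thus $\sigma_f=\infty$, while $\sigma_f(k)=0$ for $k\ge\sqrt{\alpha-1}$. For such $k$, condition (4) says that $\cos(Au,u)\ge\eta(k)$. In the first case (5) therefore gives $i_T\ge i_A$, and (2) gives equality because $h_f(0)=0$.

For the second case, Lemma 1.1 and the rotational invariance of $f$ show that the vectors $h_f(x)u$ cover the spheres with centres $\alpha tu$ and radii $(\alpha-2)t$, $t>0$. These spheres fill the cone $\{v\neq0\mid\cos(v,u)\ge2\sqrt{\alpha-1}/\alpha\}$. For a suitable $u$, the vector $-Au$ is interior to this cone. Hence $(h_f(x)+A)u$ is a negative multiple of $u$ for some $x$, and (2) applies.

We next specialize to the quantities of Theorem 1.2.

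**Theorem 1.6.** *Assume $0<-\lambda_A<b_A$, and put $q_A:=\sqrt{b_A^2-\lambda_A^2}$. Every $k>1$ with $\sigma_f(k)\le(k^2-1)\lambda_A+2kq_A$ satisfies $i_T\ge\eta(k)$. In particular, suppose that $\sigma_f\le\sigma$, where*

$$\sigma<2q_A\qquad\text{or}\qquad\Big(q_A>|\lambda_A|\ \text{ and }\ \sigma\le\frac{b_A^2}{|\lambda_A|}\Big). \tag{7}$$

*Then*

$$i_T\ge-\frac{2\kappa}{1+\kappa^2}>-1,\qquad\text{where}\quad\kappa:=\frac{q_A+\sqrt{b_A^2+\sigma\lambda_A}}{|\lambda_A|}. \tag{8}$$

*Both (7) and (8) are optimal. For every $D$ and all prescribed values $0<-\lambda_A<b_A$ there is an operator $A$ such that, for every $\sigma\ge0$, the infimum of $i_{\nabla f+A}$ over all $f$ with $\sigma_f\le\sigma$ is $\eta(\kappa)$ if (7) holds, and $-1$ otherwise.*

**Remark 1.7.** Theorems 1.3 and 1.6 contain Theorem 1.2 and improve each of its parts. Write $a=|\lambda_A|$, $b=b_A$ and $\sigma=\sigma_f$.

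1. Condition (7) holds whenever $\sigma<4(b-a)$. Indeed, $b^2/a\ge4(b-a)$, and if $q_A\le a$ then $5a\ge3b$, which gives $2q_A\ge4(b-a)$. The ratio of the new range to the old one tends to infinity as $a/b\to0$ and as $a/b\to1$.
2. Under (3), the bound (8) is at least $\lambda_A/(b_A-\sigma_f/2)$. To see this, put $\kappa_0:=(q_A+b)/a$, so that $\kappa_0+1/\kappa_0=2b/a$. Since $b-\sigma\le\sqrt{b^2-\sigma a}\le b$, we have $\kappa_0-\sigma/a\le\kappa\le\kappa_0$. Hence $\kappa+1/\kappa\ge(2b-\sigma)/a$.
3. The second condition in (3) implies the necessary and sufficient condition $\ell<0$, because $\ell\le\inf_x\|h_f(x)\|+\lambda_A$.
4. The hypotheses (3) cannot hold when $n$ is odd. In that case $A$ has a real eigenvalue, which lies in $[\lambda_A,\mu_A]\subset(-\infty,0)$, so $b_A+\lambda_A\le0$. Theorems 1.3 and 1.6 give operators with $-1<i_T<0$ in every dimension $n\ge2$.

**Example 1.8.** Let $B$ be a skew-symmetric isometry and $A=(\cos\theta-1)I+(\sin\theta)B$, where $0<|\theta|<\pi/2$. The hypothesis of [10, Proposition 2.4] requires, among other things, that $\sigma_f<\sin^2(\theta/2)$. Here $q_A=|\sin\theta|>|\lambda_A|$ and $b_A^2=2|\lambda_A|$, so (7) reads $\sigma\le2$, for all these $\theta$. Monotonicity fails exactly when $c_f<1-\cos\theta$.

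For a fixed $A$ and bounded Hessians, the optimal constant can also be found by minimizing in one real variable.

**Proposition 1.9.** *Let $\lambda_A<0$ and $r\ge0$. For every $D$,*

$$\inf_{\sigma_f\le2r}i_{\nabla f+A}=-\sqrt{1-\omega^2},\qquad\text{where}\quad\omega:=\inf_{t>0}\frac{\max\{b_{A+(t+r)I}-r,\,0\}}{t}.$$

The following theorem concerns the index of an individual perturbed gradient.

**Theorem 1.10.**

1. *If $n=2$ and $T$ is h-monotone or is an injective local diffeomorphism, then $i_T=j_T$.*
2. *If $n=2$, $A$ is a multiple of a rotation and $1<k_{f,A}<\infty$, then equality holds in (5).*
3. *If $n\ge2$, $j_T\le0$, $r:=\sigma_f/2<\infty$ and $\beta:=b_{A+rI}>r$, then*

$$\frac{\beta}{\sqrt{\beta^2-r^2}}\;j_T\le i_T\le j_T.$$

Under (3) we have $j_T<0$ and $\beta^2-r^2\ge b_A^2+\sigma_f\lambda_A>\sigma_f^2$. So, in the setting of Theorem 1.2, the differentials determine $i_T$ exactly in the plane, and up to a factor of at most $\sqrt5/2$ in every dimension. Example 2.3 shows that the first assertion is false for $n=3$.

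### 1.3. A class of convex functions with $i_{\nabla f+A}=-1$

In view of Theorem 1.10, one might hope to replace all our hypotheses by a negative lower bound on $j_T$. This is impossible on every proper convex domain and for every $A$ allowed in Theorem 1.2. For such $A$ we have $\mu_A<0$. Moreover, $K_A$ is invertible, since $K_Au=0$ with $\|u\|=1$ would give $\|Au\|\le-\lambda_A<b_A$.

Let $\varphi$ be the $C^2$ convex function on $\mathbb R$ which vanishes on $(-\infty,0]$ and satisfies $\varphi''(s)=\min\{s,1\}$ for $s\ge0$. Then $\varphi'(s)=s-\frac12$ for $s\ge1$. We write $a\otimes a$ for the operator $v\mapsto\langle v,a\rangle a$.

**Theorem 1.11.** *Let $D\ne\mathbb R^n$, $\mu_A<0$ and $\varepsilon>0$, and assume that $K_A$ is invertible. There is a $C^2$ convex function $f$ on $D$ with $\sigma_f<\infty$ such that $T$ is a local diffeomorphism and $j_T\ge-\varepsilon$, but $T$ is neither h-monotone nor injective.*

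*Proof.* The largest open ball in $D$ with a given centre touches $\partial D$. After a translation, it does so at the origin. Let $\nu$ be the inner unit normal of the ball there. By convexity, $D$ lies in $\Pi:=\{x\mid\langle x,\nu\rangle>0\}$. Also, for each $x\in\Pi$, the point $x/R$ lies in the ball for all large $R$.

Write $K=K_A$ and choose a unit vector $u$ with $Ku=\rho\nu$, $\rho>0$. Skew-symmetry gives $u\perp\nu$. Choose $0<\delta<\min\{-\mu_A,b_K\}$ with $\delta/(b_K-\delta)\le\varepsilon$, and define

$$L:=4\rho/\delta,\qquad a:=u-L\nu,\qquad g(x):=\delta\varphi(\langle x,a\rangle)-\delta\varphi(-\langle x,u\rangle).$$

Let $G:=\nabla g+K$ on $\Pi$. There the two arguments of $\varphi$ have a negative sum, so at most one of them is positive. Each differential of $G$ is therefore $K+\theta\,a\otimes a$ or $K-\theta\,u\otimes u$, with $0\le\theta\le\delta$.

An operator of the first kind is monotone. It is also invertible: a vector $v$ in its kernel satisfies $\theta\langle v,a\rangle^2=0$, and hence $Kv=0$. An operator $N$ of the second kind satisfies $\|Nv\|\ge b_K-\delta$ and $\langle Nv,v\rangle\ge-\delta$ for unit $v$. Thus all differentials of $G$ are invertible and have index at least $-\varepsilon$.

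For $x=su+\nu$ and $y=-tu+\nu$, where $s\ge L+1$ and $t\ge1$, we compute

$$Gx-Gy=\delta(s-t-L)\,u+\rho\,(t-3s+4L+2)\,\nu.$$

For $s=t=2L+1$ this is a negative multiple of $x-y$. For $s=3L/2+1$ and $t=L/2+1$ it is zero.

Take $R$ so large that these four points belong to $RD$, and put

$$f(x):=R^{-2}g(Rx)-\tfrac12\langle Ax,x\rangle\qquad(x\in D).$$

The Hessians of $f$ are bounded, and their eigenvalues are at least $-\delta-\mu_A>0$. Since $Tx=R^{-1}G(Rx)$, the operator $T$ has the required properties. $\square$

**Remark 1.12.** The assumption $D\ne\mathbb R^n$ is needed, by an argument of Kovalev and Onninen [7, Section 4]. If $j_T\ge-\varepsilon>-1$, the differentials of $T+tI$, $t>0$, have inverses of norm at most $1/(t\sqrt{1-\varepsilon^2})$. On $\mathbb R^n$, Hadamard's global inversion theorem then makes $T+tI$ injective.

## 2. The proofs

*Proof of Theorem 1.3.* Fix $u\in S^{n-1}$ and $k>0$. Write $Au=p(u)u+q(u)e$, where $e\perp u$ is a unit vector, and set

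$$w:=(k^2-1)u+2ke,\qquad\text{so that}\quad\|w\|=k^2+1.$$

If $S$ is symmetric with extreme eigenvalues $m\le M$, Lemma 1.1 gives

$$\langle Su,w\rangle\ge\tfrac{M+m}2(k^2-1)-\tfrac{M-m}2(k^2+1)=k^2m-M.$$

Consequently,

$$\langle(S+A)u,w\rangle\ge(k^2-1)p(u)+2kq(u)-(M-k^2m). \tag{9}$$

The vector $w$ does not depend on $S$, so this inequality can be integrated along a segment.

Let $x\ne y$, let $u=(x-y)/\|x-y\|$, and let $v$ be the vector (1). If $u\notin U$, then $\langle v,u\rangle\ge c_f+p(u)\ge0$. Suppose that $u\in U$ and that $k$ is admissible for $u$. Then (1), (4) and (9) give $\langle v,w\rangle\ge0$. With $\hat w:=w/\|w\|$ and $s:=\langle u,\hat w\rangle=(k^2-1)/(k^2+1)>0$, we obtain

$$\langle v,u\rangle\ge\langle v,u-s\hat w\rangle\ge-\sqrt{1-s^2}\,\|v\|=\eta(k)\|v\|.$$

Hence $\langle v,u\rangle\ge\eta(k(u))\|v\|$. This also holds when there is no admissible number, since $\eta(1)=-1$. Thus (5) is proved.

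If $\ell\ge0$, then $T$ is monotone by (1). If $\ell<0$, take $x$ with $\lambda:=\lambda_{h_f(x)+A}<0$, and a unit eigenvector $u$ of $h_f(x)+(A+A^*)/2$ for $\lambda$. Then $(h_f(x)+A)u=\lambda u+K_Au$, and $K_Au\perp u$. By (2),

$$i_T\le j_T\le\frac{\lambda}{\sqrt{\lambda^2+\|K_Au\|^2}}\le\frac{\lambda}{\sqrt{\lambda^2+\|K_A\|^2}}.$$

Letting $\lambda\to\ell$ gives (6). $\square$

**Remark 2.1.** The estimate (5) extends to $\partial f+A$ for an arbitrary convex function $f:D\to\mathbb R$, with the index taken over pairs of points of the graph having distinct arguments and distinct values. In that case define $c_f$ and $\sigma_f(k)$ as the best constants in the distributional inequalities

$$\partial_v^2f\ge c_f,\qquad\partial_v^2f-k^2\partial_w^2f\le\sigma_f(k)\qquad(v,w\in S^{n-1}).$$

On relatively compact convex open subsets of $D$, the mollifications $f_\varepsilon$ satisfy the same inequalities, so $k_{f_\varepsilon,A}\ge k_{f,A}$. Given $\xi\in\partial f(x)$, let $x_\varepsilon$ minimize $f_\varepsilon(z)-\langle\xi,z\rangle+\|z-x\|^2$ over a small closed ball about $x$. Uniform convergence gives $x_\varepsilon\to x$, and then $\nabla f_\varepsilon(x_\varepsilon)=\xi-2(x_\varepsilon-x)\to\xi$. Thus (5) passes to the limit.

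*Proof of Theorem 1.4.* Since $k_{f,A}<\infty$, we may assume that $\eta_0=\eta(k)$ with $k_{f,A}<k<\infty$. Choose $u\in U$ with $k(u)<k$, and put

$$\mathcal S:=\{Oh_f(x)O^*\mid O\in SO(n),\ x\in D\},\qquad C:=\{(S+A)u\mid S\in\operatorname{conv}\mathcal S\},$$

$$\Gamma:=\{v\in\mathbb R^n\mid\langle v,u\rangle<\eta_0\|v\|\}.$$

The set $C$ is convex, and $\Gamma$ is an open convex cone containing $-u$. We claim that

$$C\cap\Gamma\ne\emptyset. \tag{10}$$

Otherwise, by separation, there is a unit vector $w$ with $\langle\cdot,w\rangle\le0$ on $\Gamma$ and $\langle\cdot,w\rangle\ge0$ on $C$. Write $w=su+\sqrt{1-s^2}\,e$, where $e\perp u$ is a unit vector. The vector $-2ku+(k^2-1)e$ lies in the closure of $\Gamma$. Hence $(k^2-1)\sqrt{1-s^2}\le2ks$, which implies

$$s\ge\frac{k^2-1}{k^2+1}.$$

Apply Lemma 1.1 to $h_f(x)$ with $z=-w$, and use $\langle Au,e\rangle\le q(u)$. For every $x\in D$ we get

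$$0\le s\,p(u)+\sqrt{1-s^2}\,q(u)+\tfrac{1+s}2\,m_f(x)-\tfrac{1-s}2\,M_f(x). \tag{11}$$

If $s=1$, then $p(u)+c_f\ge0$, contrary to $u\in U$. If $s<1$, write $s=(k_1^2-1)/(k_1^2+1)$ with $k_1\ge k$. Multiplying (11) by $k_1^2+1$ shows that $k_1$ is admissible for $u$, contrary to $k(u)<k$. This proves (10).

Choose a finite convex combination $S=\sum\alpha_iS_i$ of elements of $\mathcal S$ with $(S+A)u\in\Gamma$. The greatest eigenvalue is a convex function of a symmetric operator, and the least eigenvalue is concave. Therefore $g(x):=\frac12\langle Sx,x\rangle$ satisfies the first assertion.

For the second assertion, note that $\mathcal S$ is path connected. Consider a continuous path $P_0:[0,1]\to\mathcal S$ which rests at each $S_i$ for time $(1-\delta)\alpha_i$ and traverses fixed connecting arcs in the remaining time. Its integral tends to $S$ as $\delta\to0$. Since $\Gamma$ is open, we can fix $\delta$ with $(A+\int_0^1P_0)u\in\Gamma$.

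Add a small positive multiple of $I$ to $P_0$, and approximate uniformly by a polynomial with symmetric coefficients. This gives a polynomial $P$ such that $P(\tau)$ is positive definite and $\|P(\tau)-P_0(\tau)\|<\varepsilon$ for $0\le\tau\le1$, and such that $(A+\int_0^1P)u\in\Gamma$. Put $V(\tau):=\int_0^\tau P(t)u\,dt$. For $\tau\in\mathbb R$ and $y\perp u$, define

$$g(\tau u+y):=\int_0^\tau\langle V(t),u\rangle\,dt+\langle V(\tau),y\rangle+\tfrac12\langle P(\tau)y,y\rangle.$$

Direct differentiation gives $\nabla g(\tau u)=V(\tau)$ and $h_g(\tau u)=P(\tau)$. On a sufficiently small convex open neighbourhood $D'$ of the segment $[0,u]$, the Hessians of $g$ are therefore positive definite and within $\varepsilon$ of $\mathcal S$. Finally,

$$(\nabla g+A)(u)-(\nabla g+A)(0)=\Big(A+\int_0^1P\Big)u\in\Gamma,$$

so $i_{\nabla g+A}<\eta_0$. $\square$

*Proof of Theorem 1.6.* If $p(u)<0$, then $p(u)\ge\lambda_A$ and $q(u)^2=\|Au\|^2-p(u)^2\ge q_A^2$. Thus, for $k\ge1$,

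$$(k^2-1)p(u)+2kq(u)\ge Q(k):=(k^2-1)\lambda_A+2kq_A. \tag{12}$$

So every $k>1$ with $\sigma_f(k)\le Q(k)$ is admissible for all $u\in U$, and the first assertion follows from (5).

The concave quadratic $Q$ has $Q(1)=2q_A$ and attains its maximum $b_A^2/|\lambda_A|$ at $q_A/|\lambda_A|$. Hence the inequality $\sigma\le Q(k)$ has a solution $k>1$ exactly when (7) holds. Its greatest solution is then $\kappa$. Since $\sigma_f(\kappa)\le\sigma$, we obtain (8).

For optimality, let $0<-\lambda<b$, let $J$ be the rotation of $\mathbb R^2$ through $\pi/2$, and put

$$A:=\big(\lambda I_2+\sqrt{b^2-\lambda^2}\,J\big)\oplus bI_{n-2},\qquad f_0(x):=\tfrac\sigma2x_1^2.$$

Then $\lambda_A=\lambda$ and $b_A=b$. Also $c_{f_0}=0$ and $\sigma_{f_0}(k)=\sigma$ for all $k$. Equality holds in (12) for the first coordinate vector. Hence $k_{f_0,A}=\kappa$ if (7) holds, and $k_{f_0,A}=1$ otherwise. Theorem 1.4(1) supplies functions $g$ with $\sigma_g\le\sigma$ and $i_{\nabla g+A}$ arbitrarily close to $\eta(k_{f_0,A})$. $\square$

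*Proof of Proposition 1.9.* Fix $u\in S^{n-1}$. As $f$ ranges over the convex functions with $\sigma_f\le2r$, the vectors (1) with direction $u$ fill exactly the ball

$$B_u:=\{v\mid\|v-(A+rI)u\|\le r\}. \tag{13}$$

They lie in $B_u$ because $\|h_f(x)-rI\|\le r$. Conversely, by Lemma 1.1, quadratic functions give every point of its boundary, and their convex combinations give the whole ball.

Put $\chi(v,u):=\min\{0,\cos(v,u)\}$ for $v\ne0$, and $\chi(0,u):=0$. Minimizing $\|u+\tau v\|$ over $\tau>0$ gives

$$\inf_{t>0}\frac{\|v+tu\|}{t}=\sqrt{1-\chi(v,u)^2}.$$

Now take the infimum over $v\in B_u$ and $u\in S^{n-1}$. The left side becomes $\omega$. The right side becomes $\sqrt{1-\iota^2}$, where $\iota:=\inf_fi_{\nabla f+A}\le i_A<0$. $\square$

The planar result rests on the mean value theorem of Rosenholtz [11]; see also [1]. We include a proof of the $C^1$ case.

**Lemma 2.2** (Rosenholtz). *Let $\gamma:[0,1]\to\mathbb R^2$ be injective and $C^1$, with nowhere vanishing derivative. Then some $\gamma'(\tau)$ is a positive multiple of $d:=\gamma(1)-\gamma(0)$.*

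*Proof.* Call an interval $[a,b]$, $a<b$, *good* if $\gamma(b)-\gamma(a)$ is a positive multiple of $d$. Take a sequence of good intervals whose lengths tend to the infimum of such lengths, and whose endpoints converge to $a\le b$. If $a=b$, the difference quotients converge to $\gamma'(a)\neq0$, and we are done.

Suppose that $a<b$. By injectivity $[a,b]$ is good, and it has minimal length. The function $\psi(\tau):=\det(d,\gamma(\tau)-\gamma(a))$ vanishes at $a$ and $b$. It has no zero $\tau\in(a,b)$, since one of $[a,\tau]$ and $[\tau,b]$ would then be good. So $\psi$ has constant sign on $(a,b)$.

By the intermediate value theorem there are $a'>a$ and $b'<b$, arbitrarily close to $a$ and $b$, with $\psi(a')=\psi(b')$. Then $\gamma(b')-\gamma(a')$ is a multiple of $d$, and by continuity a positive one. This contradicts minimality. $\square$

*Proof of Theorem 1.10.* (1) Suppose first that $T$ is an injective local diffeomorphism, and let $x\ne y$. By Lemma 2.2 applied to $\gamma(\tau):=Tx_\tau$, the vector $Tx-Ty$ is a positive multiple of some $(h_f(x_\tau)+A)(x-y)$. Hence $i_T\ge j_T$, and (2) gives equality.

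Now suppose that $T$ is h-monotone. By (2) we may assume $j_T>-1$. Then no differential of $T$ has a negative eigenvalue, so $T+tI$ is an injective local diffeomorphism for every $t>0$. Adding $tu$ to a vector does not increase its angle with $u$. The first case therefore gives $i_{T+tI}=j_{T+tI}\ge j_T$. Letting $t\to0$ for each pair with $Tx\ne Ty$ yields $i_T\ge j_T$.

(2) Let $\eta(k_{f,A})<\eta_0<0$, and take $u$, $\mathcal S$, $C$ and $\Gamma$ as in the proof of Theorem 1.4. Since $k(u)>1$, some number is admissible for $u$. By (9), the set $C$ lies in a half-plane $H=\{v\mid\langle v,w\rangle\ge0\}$ with $\langle u,w\rangle>0$.

Measure angles from $u$, with the orientation for which $w$ has angle $\psi\in[0,\pi/2)$. Then $H\setminus\Gamma$ is the sector between the angles $\psi-\pi/2$ and $\min\{\psi+\pi/2,\arccos\eta_0\}$, so it is convex. It follows from (10) that $(S+A)u\in\Gamma$ for some $S=Oh_f(x)O^*\in\mathcal S$. Since $O$ commutes with $A$,

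$$i_T\le i_{h_f(x)+A}=i_{S+A}<\eta_0.$$

Letting $\eta_0\to\eta(k_{f,A})$ gives equality in (5).

(3) For $x\ne y$, write $v_\tau$ for the integrand in (1), $v$ for its integral, and $\zeta:=(A+rI)u$. Since $\|v_\tau-\zeta\|\le r<\beta\le\|\zeta\|$, we have

$$2\langle v_\tau,\zeta\rangle\ge\|v_\tau\|^2+\|\zeta\|^2-r^2\ge2\|v_\tau\|\sqrt{\|\zeta\|^2-r^2}.$$

Integration gives a reverse triangle inequality of Diaz-Metcalf type [3]:

$$\|v\|\ge\sqrt{1-r^2/\beta^2}\int_0^1\|v_\tau\|\,d\tau.$$

As $j_T\le0$, it follows that

$$\langle v,u\rangle\ge j_T\int_0^1\|v_\tau\|\,d\tau\ge\frac{\beta\,j_T}{\sqrt{\beta^2-r^2}}\,\|v\|.$$

Together with (2), this proves the assertion. $\square$

**Example 2.3.** On $D=\{x\in\mathbb R^3\mid x_3<0\}$ let

$$Ax=(-x_1-x_2,\;x_1-x_2,\;0),\qquad f(x)=\varphi(\langle a_+,x\rangle)+\varphi(\langle a_-,x\rangle),$$

where $a_\pm=(\pm1,0,2)$ and $\varphi$ is as in Subsection 1.3. Then $T$ is h-monotone, but $i_T<j_T$.

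At each point of $D$, at most one argument of $\varphi$ is positive. Every differential of $T$ thus has the form $N=A+\theta\,a_\pm\otimes a_\pm$, with $0\le\theta\le1$. For $v\in\mathbb R^3$ put $v'=(v_1,v_2)$ and $\xi=\theta\langle a_\pm,v\rangle$. Then

$$\langle Nv,v\rangle\ge-\|v'\|^2,\qquad\|Nv\|^2\ge\big(\sqrt2\,\|v'\|-|\xi|\big)^2+4\xi^2\ge\tfrac85\|v'\|^2.$$

Hence $j_T\ge-\sqrt{5/8}$. On the other hand, for $x^\pm=(\pm R,\pm2R,-1)$ with $R\ge3$, we have $Tx^+-Tx^-=(-4R-5,-2R,0)$. Letting $R\to\infty$ gives $i_T\le-4/5<-\sqrt{5/8}$.

An average of Hessians of $f$ has the form $S=\theta_+a_+\otimes a_++\theta_-a_-\otimes a_-$, with $\theta_\pm\ge0$ and $s:=\theta_++\theta_-\le1$. For $t>0$,

$$\det(S+A+tI)=(4s+t)\big[(t-1+\vartheta)(t-1)+1\big],\qquad\vartheta:=s-\frac{4(\theta_+-\theta_-)^2}{4s+t}\in[0,1].$$

The bracket is at least $1-\vartheta^2/4>0$. By (1), $T+tI$ is injective for every $t>0$, so $T$ is h-monotone.

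## 3. Global injectivity

In [10, Proposition 3.1], the injectivity of $T$ is obtained under the condition $\sigma_f<\min\{b_A+\lambda_A,-\mu_A\}$. The estimates above give a criterion which allows unbounded Hessians, and the exact criterion for a prescribed Hessian bound.

**Theorem 3.1.** *Let $A$ be invertible. Suppose that for every $u\in S^{n-1}$ with $p(u)<0$ there is $k>0$ such that*

$$M_f(x)-k^2m_f(x)<(k^2-1)p(u)+2kq(u)\qquad\text{for all }x\in D.$$

*Then $T$ is injective. In particular, this holds if $0<-\lambda_A<b_A$ and $\sigma_f(k)<(k^2-1)\lambda_A+2kq_A$ for some $k\ge1$.*

*Proof.* Suppose that $Tx=Ty$ with $x\ne y$. By (1), $(S+A)u=0$, where $S:=\int_0^1h_f(x_\tau)\,d\tau$ is positive semidefinite.

If $p(u)\ge0$, then $\langle Su,u\rangle\le0$. This forces $Su=0$, and hence $Au=0$, which is impossible. If $p(u)<0$, integrating (9) gives $\langle(S+A)u,w\rangle>0$, again a contradiction. The last assertion follows from (12). $\square$

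**Theorem 3.2.** *Fix $D$, $A$ and $\sigma=2r\ge0$, and let $\mathcal T$ be the family of all operators $\nabla f+A$ with $\sigma_f\le\sigma$.*

1. *All members of $\mathcal T$ are injective if and only if $b_{A+rI}>r$. In that case they satisfy*
$$\|Tx-Ty\|\ge(b_{A+rI}-r)\|x-y\|\qquad(x,y\in D).$$
*The condition holds whenever $b_A^2+\sigma\lambda_A>0$.*
2. *Let $\lambda_A<0$. All members of $\mathcal T$ are both injective and h-monotone if and only if $b_{A+tI}>r$ for every $t\ge r$. In that case they are $\eta$-monotone with a common $\eta>-1$, whose best value is given by Proposition 1.9.*

*Proof.* Let $t\ge0$. By (13), the minimum of $\|(T+tI)x-(T+tI)y\|/\|x-y\|$ over all $T\in\mathcal T$ and $x\ne y$ is attained and equals $\max\{b_{A+(t+r)I}-r,0\}$. This proves the estimate and both equivalences.

For unit $u$ we have

$$\|(A+rI)u\|^2-r^2=\|Au\|^2+\sigma p(u)\ge b_A^2+\sigma\lambda_A,$$

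which completes the proof of the first assertion.

Under the condition in the second assertion, the function $t\mapsto(b_{A+(t+r)I}-r)/t$ is continuous and positive on $(0,\infty)$. It tends to $\infty$ as $t\to0$ and to $1$ as $t\to\infty$. Its infimum $\omega$ is therefore positive, and Proposition 1.9 applies. $\square$
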